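# Coordinate recovery by locally linear embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study locally linear embedding (LLE) on $n$ random points from a planar domain that has been bent isometrically into $\mathbb R^d$. The standard example is the Swiss roll, on which the algorithm was introduced. We ask whether the output of LLE converges to the latent planar coordinates.

We prove that it does, up to the affine map forced by its normalization. The domain may be any smoothly bounded region whose holes, if it has any, are convex. For neighborhoods of radius $\varepsilon\to0$, it suffices to have $\log^4 n$ neighbors per point and regularization of order $\varepsilon^{7/2}$ per neighbor. The coordinates are selected by a layer of width $\varepsilon$ along the boundary, where the LLE weights change sign. We control this layer by a maximum principle for a random walk with signed transitions.

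## 1 Introduction

High-dimensional data are often modeled as a curved image of a few latent coordinates. Locally linear embedding [10, 11] is one of the original methods for finding these coordinates. It writes each point as a weighted average of its neighbors and then seeks a low-dimensional configuration that obeys the same averages. Its best known demonstration is the unrolling of a rolled-up sheet. To our knowledge, there has been no proof that it unrolls a curved sheet correctly as the sample grows.

The weights form a non-symmetric matrix $W$, and the output consists of bottom eigenvectors of $(I-W)^T(I-W)$. Away from the boundary, $I-W$ approximates a multiple of the Laplacian. It therefore nearly annihilates the latent coordinates, but it does the same to every harmonic function. This suggests that LLE should fail.

We show that the boundary removes the ambiguity. Rows of $W$ near the boundary penalize the second derivative in the tangential direction. On a large class of domains, the only harmonic functions that escape this penalty are affine.

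The main difficulty is that these rows have negative entries. Neither a Dirichlet form nor the usual maximum principle is available to exclude spurious eigenvectors concentrated at the boundary. We exclude them at every frequency by explicit inequalities.

### 1.1 Relation to prior work

Belkin and Niyogi [2] related LLE heuristically to the squared Laplacian. Donoho and Grimes [4] replaced the Laplacian by the Hessian, whose null space is affine, and so obtained a different algorithm. Goldberg et al. [7] gave necessary conditions for recovery by methods that normalize their output. Goldberg and Ritov [6] and Lin [8] showed that LLE without adequate regularization can return a linear projection of the input. For a modified algorithm, [6] proves that the latent coordinates have a small objective value and that the order of points on a curve is preserved. A small objective value does not identify the minimizer without a spectral gap, which is what we supply.

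The closest analyses are those of Wu and Wu [14, 15]. They found the pointwise limit of $I-W$ on smooth functions, its dependence on the regularization, and the signed boundary kernel used in Section 3. Lyons [9] studied the spectrum of their differential operator on the interval and the disc. Ting and Jordan [13] viewed LLE and its variants as linear smoothers and associated a second-order boundary condition with them at the population level. On harmonic functions, their condition is the one in Lemma 4.1. None of these works proves convergence of the embedding.

On the technical side, we pass from a half-plane to a curved domain by freezing coefficients, as in elliptic theory [1]. We pass from the domain to the sample using the matching theorem of García Trillos and Slepčev [5].

## 2 Main results and proof outline

### 2.1 Problem setup

Let $\Omega\subset\mathbb R^2$ be bounded, open and connected, with $C^\infty$ boundary. Let $\iota:\overline\Omega\to\mathbb R^d$ be smooth and injective, with $(\nabla\iota)^T\nabla\iota=I$. Latent points $x_1,\dots,x_n$ are drawn independently from a Lipschitz density $p$ on $\Omega$ that is bounded away from zero. We observe $X_i=\iota(x_i)$.

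Let $\mathsf{NB}(i)=\{j\ne i:|X_j-X_i|<\varepsilon\}$. Row $i$ of $W$ is supported on $\mathsf{NB}(i)$, sums to one, and minimizes
$$\Big|X_i-\sum_jW_{ij}X_j\Big|^2+\rho_i\,|\mathsf{NB}(i)|\sum_jW_{ij}^2 .$$
An output of LLE is any $Y_1,\dots,Y_n\in\mathbb R^2$ minimizing
$$\sum_i\Big|Y_i-\sum_jW_{ij}Y_j\Big|^2\quad\text{subject to}\quad\sum_iY_i=0,\qquad\frac1n\sum_iY_iY_i^T=I .$$

Put $L=\log(1/\varepsilon)$ and $\delta=(\log n)^{3/4}/(\sqrt n\,\varepsilon)$. We work under the following conditions, called $(\star)$.

- All but at most one of the boundary curves of $\Omega$ are convex curves.
- The radius satisfies $\varepsilon\to0$ and $n\varepsilon^2\ge\log^4n$.
- The $\rho_i$, which may depend on the data, lie within a fixed factor of a number $\rho$ with
$$\frac{\rho}{\varepsilon^4L}\to\infty\qquad\text{and}\qquad\eta:=\varepsilon^{1/2}+\frac{\rho}{\varepsilon^3}+\frac{\rho\,\delta}{\varepsilon^{7/2}}\to0 .$$

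The first condition holds for every simply connected domain, and it allows any number of convex holes. Constants $C$ may depend on $\Omega$, $\iota$, $p$ and the fixed factor. Throughout, $n$ is large and $\varepsilon$ is small.

### 2.2 Statement of results

Let $\bar x$ and $\widehat\Sigma$ be the sample mean and covariance of the latent points, and put $\tilde x_i=\widehat\Sigma^{-1/2}(x_i-\bar x)$.

**Theorem 2.1.** *Under $(\star)$, with probability at least $1-Cn^{-2}$, every output of LLE satisfies*
$$\min_{O\in O(2)}\Big(\frac1n\sum_i|Y_i-O\tilde x_i|^2\Big)^{1/2}\le C\eta .$$
*The three smallest eigenvalues of $(I-W)^T(I-W)$ are at most $C\eta^2\varepsilon^5$, and the fourth is at least $\varepsilon^5/C$.*

One choice of regularization works for every admissible radius.

**Corollary 2.2.** *Assume the first two conditions of $(\star)$. With $\rho=\varepsilon^{7/2}$, the error in Theorem 2.1 is at most $C(\varepsilon^{1/2}+\delta)$, which tends to zero. With $\varepsilon=n^{-1/2}\log^2n$ and $\rho=\varepsilon^4\log^2n$, it is at most $Cn^{-1/4}\log^2n$.*

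*Proof.* Substitute into the third condition. ∎

**Remark.** The limit depends on $p$ only through its mean and covariance, and it does not depend on $\iota$. Convexity is used only in Lemma 4.1, so the theorem holds on any smooth domain for which that lemma holds.

### 2.3 Outline of approach

For $f\in L^2(\Omega)$, fit an affine function to $f$ by least squares on $B(x,\varepsilon)\cap\Omega$. Write its value at $x$ as $\int w(x,x')f(x')\,dx'$. The continuum counterpart of $I-W$ is
$$Af(x)=f(x)-\int w(x,x')f(x')\,dx' .$$
Each window contains a disc of radius $\varepsilon/4$. Its normalized moment matrix is therefore uniformly invertible, and $|w|\le C\varepsilon^{-2}$. The proof has three steps.

1. On a half-plane, $Af$ controls the local distance of $f$ from affine functions. (Theorem 3.3)
2. On $\Omega$, it controls the distance of $f$ from a single affine function. (Theorem 4.4)
3. This estimate survives sampling, bending and regularization. (Section 5)

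The intuition for the scale $\varepsilon^5$ is as follows. A harmonic function has $Af=0$ except in a layer of area about $\varepsilon$. There $Af$ is about $\varepsilon^2$ times its tangential second derivative. Condition $(\star)$ makes the cost of the latent coordinates smaller than this.

We use the following notation. Let $\ell_x$ be the least squares affine fit to $f$ on $B(x,10\varepsilon)\cap\Omega$, and set
$$Df(x)=\varepsilon^{-1}\|f-\ell_x\|_{L^2(B(x,10\varepsilon)\cap\Omega)},\qquad Gf(x)=|\ell_x(x)|+|\nabla\ell_x| .$$
Let $\langle g\rangle(x)=\varepsilon^{-1}\|g\|_{L^2(B(x,3\varepsilon)\cap\Omega)}$. With $t$ the distance to the boundary, define
$$\|g\|^2=\int|g|^2,\qquad\|g\|_\partial^2=\int\Big(1+\frac{\varepsilon}{(t+\varepsilon)^2}\Big)|g|^2,\qquad\|g\|_\sharp^2=\int\frac{|g|^2}{t+\varepsilon}.$$
On $\Omega$ we have $\|g\|\le\|g\|_\partial\le C\|g\|_\sharp\le C\varepsilon^{-1/2}\|g\|$. The map $g\mapsto\langle g\rangle$ is bounded in all three norms, uniformly in $\varepsilon$.

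## 3 The boundary layer as a signed random walk

Consider the half-plane $\{(y,t):t>0\}$. Let $A^\flat$ and $D^\flat$ be the analogues of $A$ and $D$, with radius $20\varepsilon$ in the definition of $D^\flat$. Until Corollary 3.4 we take $\varepsilon=1$.

Put $k(u)=\sqrt{1-u^2}$ and $m_j(t)=\int_{-\min(t,1)}^1u^jk(u)\,du$. On this interval of $u$, define
$$w_t(u)=(a-bu)k(u),\qquad a=\frac{m_2}{m_0m_2-m_1^2},\qquad b=\frac{m_1}{m_0m_2-m_1^2}.$$
Then $\int w_t=1$ and $\int uw_t=0$. The two-dimensional kernel is $(a-bu)/2$. Integrating in $y$ shows that $A^\flat$ acts on $e^{i\xi y}\varphi(t)$ through $I-W_\xi$, where
$$W_\xi\varphi(t)=\int w_t(u)\sigma_\xi(u)\varphi(t+u)\,du,\qquad\sigma_\xi(u)=\frac{\sin(\xi k(u))}{\xi k(u)} .$$
By symmetry we may take $\xi>0$.

The function $e^{i\xi y-\xi t}$ is harmonic, so $W_\xi$ fixes $e^{-\xi t}$ on $t\ge1$. We take the Doob transform by this function:
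$$Q(t,t+u)=w_t(u)\sigma_\xi(u)e^{-\xi u},\qquad r(t)=1-\int Q(t,s)\,ds,\qquad N(t)=\int Q^-(t,s)\,ds .$$
Here $Q=Q^+-Q^-$. We regard $Q$ as the transition kernel of a walk with killing rate $r$ and negative mass $N$. The next lemma, proved in Section S1, compares these quantities with a Doeblin minorization.

**Lemma 3.1 (Boundary weights).** *Let $0<\xi\le2$ and $\lambda=2\xi^2/3$. The following hold with absolute constants.*

*(a) $r\ge0$ everywhere, $r=0$ for $t\ge1$, and $N=0$ for $t\ge1/2$.*

*(b) $r-\lambda N\ge\lambda/C$ on $[0,3/4]$.*

*(c) There are a probability density $\beta$ and a positive function $\mu$ on $[0,1)$, with $1/C\le\mu\le C$ on $[0,3/4]$, such that for $t\in[0,1)$*
$$Q^+(t,\cdot)\ge\mu(t)\beta,\qquad N\le0.27\mu,\qquad(1-\lambda)r\le\lambda(\mu-N).$$

*For $\xi\ge2$ we have instead $\int|w_t\sigma_\xi|\le0.99$ for all $t$.*

**Lemma 3.2 (Maximum principle).** *Let $0<\xi\le2$. Suppose that $z$ is bounded and continuous on $[0,\infty)$ and that $z=Qz+\gamma$, where $\gamma$ is continuous and supported in $[0,2]$. Then*
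$$\operatorname{osc}z+\xi^2\sup|z|\le C\sup|\gamma| .$$

*Proof.* We may assume that $z$ is real. We first move the source into $[0,3/4]$.

Take a continuous $0\le\psi\le1$ that vanishes on $[0,1/2]$ and equals one on $[3/4,\infty)$. By (a), $\psi Q$ is the kernel of a killed Markov chain. At each step, with probability at least $1/C$, this chain dies or moves left by at least $1/4$. It dies immediately on $[0,1/2]$. Its expected number of visits to $[0,2]$ is therefore at most $C$. Hence
$$z_1=\sum_{j\ge0}(\psi Q)^j(\psi\gamma)$$
is bounded by $C\sup|\gamma|$. It is continuous because $z_1=\psi(Qz_1+\gamma)$. Moreover $(I-Q)(z-z_1)=(1-\psi)(Qz_1+\gamma)$. So we may assume that $\gamma$ is supported in $[0,3/4]$.

Put $\Gamma=\sup|\gamma|$ and $M=\sup|z|$. On $t\ge1$, the walk with kernel $Q$ has negative drift and no killing, so it enters $[0,1)$ almost surely. By the preceding bound on its steps, it also enters $[0,3/4]$ or dies almost surely. Optional stopping shows that $M$ is attained at some $t_0\le3/4$. After a change of sign, $z(t_0)=M$. It also shows that $\inf z$ is attained at some $t_1\le1$. We can take $t_1<1$, since a minimum at $1$ forces $z$ to be constant on $[0,2]$.

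Let $v=M-z$, $S=\max v$, $B=\int\beta v\ge0$ and $U=S-\lambda M$. Then
$$v=Qv+Mr-\gamma .$$
At $t_0$ this gives $0\ge\mu B-NS+Mr-\Gamma$. By (b) and (c),
$$B+\lambda M/C\le0.27\,U_++C\Gamma. \tag{1}$$
At $t_1$ we have $Qv\le S(1-r+N)-\mu(S-B)$, and so
$$\mu(S-B)\le r(M-S)+NS+|\gamma(t_1)| .$$
By (c), $r(M-S)=(1-\lambda)rM-rU\le\lambda M(\mu-N)-rU$. It follows that $(\mu-N+r)U\le\mu B+|\gamma(t_1)|$. Since $\gamma$ vanishes beyond $3/4$,
$$0.73\,U_+\le B+C\Gamma. \tag{2}$$
Adding (1) and (2) gives $U_++\lambda M\le C\Gamma$. Finally, $\operatorname{osc}z=S\le U_++\lambda M$. ∎

Write $D_\xi\varphi(t)$ for $D^\flat(e^{i\xi y}\varphi)$, which does not depend on $y$.

**Theorem 3.3 (Half-plane estimate).** *Let $\xi>0$, $\varphi\in L^2(0,\infty)$ and $g=(I-W_\xi)\varphi$, extended by zero to $\mathbb R$. Put*
$$\bar\xi=\min(\xi,2),\qquad\Lambda(t)=\bar\xi e^{-\bar\xi|t|}+(1+|t|)^{-2},\qquad E=\Lambda*|g|^2 .$$
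*Then $D_\xi\varphi(t)^2\le CE(t)+Ce^{-2\bar\xi t}E(0)$.*

*Proof.* Note that $\Lambda$ has bounded mass and changes by a bounded factor under bounded shifts.

Suppose $\xi\ge2$. By Lemma 3.1, the kernel of $W_\xi^j$ is bounded by $C(0.99)^j$ and supported on $|t-s|\le j$. The Neumann series gives $|\varphi|\le|g|+C\Lambda*|g|$, which suffices.

Now suppose $\xi<2$. We first solve the equation on the whole line. Let $\widehat K(\zeta)$, $\zeta\in\mathbb R^2$, be the symbol of averaging over the unit disc. It is an entire function of $|\zeta|^2$ that begins $1-|\zeta|^2/8$. It is less than one for $\zeta\ne0$, and it and its derivatives are $O(|\zeta|^{-3/2})$. Thus
$$(1-\widehat K)^{-1}=1+8|\zeta|^{-2}+\widehat R,$$
where $\widehat R$ is smooth and it and its derivatives are $O(|\zeta|^{-3/2})$. Inverting in the second variable, the whole-line solution is
$$\varphi_1=g+h+R_\xi*g,\qquad h=\frac4\xi e^{-\xi|\cdot|}*g,\qquad|R_\xi(t)|\le C(1+|t|)^{-2}.$$
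We have $\xi^2|h|+\xi|h'|\le8\Lambda*|g|$ and $h''=\xi^2h-8g$. The Poincaré and Cauchy–Schwarz inequalities give $D_\xi\varphi_1(t)^2\le CE(t)$.

Let $\varphi_2=\varphi-\varphi_1$ on $(0,\infty)$. Its residual $g_2=(I-W_\xi)\varphi_2$ is supported in $[0,1]$. Since $A^\flat$ annihilates affine functions,
$$\|g_2\|\le\|g\|_{L^2(0,1)}+CD_\xi\varphi_1(0)\le CE(0)^{1/2}.$$
Write $\varphi_2=g_2+\varphi_3$, where $\varphi_3=W_\xi\varphi_2$ is bounded and continuous. The residual of $\varphi_3$ is $W_\xi g_2$, which is continuous, supported in $[0,2]$ and bounded by $C\|g_2\|$.

On $t\ge2$, the kernel of $W_\xi$ is nonnegative, has constant mass less than one, and fixes $e^{-\xi t}$. Comparison with a large multiple of $e^{-\xi t}$ shows that $z=e^{\xi t}\varphi_3$ is bounded. Lemma 3.2 now yields
$$\varphi_3=z(0)e^{-\xi t}+O(\|g_2\|e^{-\xi t}),\qquad\xi^2|z(0)|\le C\|g_2\| .$$
The second derivatives of $z(0)e^{i\xi y-\xi t}$ are thus $O(\|g_2\|e^{-\xi t})$. Hence $D_\xi\varphi_2(t)\le C\|g_2\|e^{-\xi t}$. ∎

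We return to radius $\varepsilon$ and write $A^\flat_\omega$ for the action of $A^\flat$ at frequency $\omega$ in $y$.

**Corollary 3.4.** *If $F$ is square integrable and supported in $t\le1/2$, then*
$$\|D^\flat F\|\le C\|A^\flat F\|_\partial,\qquad\|D^\flat F\|_\sharp\le CL^{1/2}\|A^\flat F\|_\sharp. \tag{3}$$
*If $0<|\omega|\le2/\varepsilon$ and $\varphi\in L^2(0,\infty)$, then, with norms taken in $t$ alone,*
$$\varepsilon^2\omega^2\|\varphi\|_{L^2(0,1)}\le C\|A^\flat_\omega\varphi\|_\partial. \tag{4}$$

*Proof.* Rescale to unit radius and integrate Theorem 3.3 over $t\le1/\varepsilon$. Since $\int_0^{1/\varepsilon}e^{-2\bar\xi t}dt\le\min(1/\bar\xi,1/\varepsilon)$,
$$\int_0^{1/\varepsilon}(D_\xi\varphi)^2\le C\int\big(1+\varepsilon^{-1}(1+s)^{-2}\big)|g(s)|^2\,ds .$$
Plancherel's theorem in $y$ gives the first part of (3). The same display gives (4), because for $\xi\le2$ the function $e^{i\xi y}$ has distance at least $\xi^2/C$ from the affine functions in $L^2(-1,1)$.

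For the second part of (3), use $\Lambda(s)\le C/(1+|s|)$. This bounds $E(0)$ by $C\int|g|^2/(1+s)$. Splitting at $t=s/2$, it also gives
$$\int_0^{1/\varepsilon}\frac{\Lambda(t-s)}{1+t}\,dt\le\frac{CL}{1+s}.$$
Integrate Theorem 3.3 against $(1+t)^{-1}$ and apply Plancherel again. ∎

## 4 Stability on the latent domain

### 4.1 Domains satisfying condition $(\star)$

Parametrize each boundary curve by arclength $y$. Let $T$ be the unit tangent and $\nu$ the inner normal, with $\partial_yT=\kappa\nu$. Define
$$\mathcal Bf=\nabla^2f(T,T)=\partial_y^2f-\kappa\,\partial_\nu f .$$
The second expression extends $\mathcal B$ continuously to a map $H^2(\Omega)\to H^{-1/2}(\partial\Omega)$.

**Lemma 4.1 (Rigidity).** *If $f\in H^2(\Omega)$ is harmonic and $\mathcal Bf=0$, then $f$ is affine.*

*Proof.* If $f\in H^s$ with $s\ge2$, the equation $\partial_y^2f=\kappa\partial_\nu f$ puts its boundary values in $H^{s+1/2}$, so $f\in H^{s+1}$. Hence $f$ is smooth on $\overline\Omega$.

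Suppose that $f$ is not affine, and let $m$ be the number of boundary curves. The quadratic differential $(f_{11}-if_{12})\,dz^2$ is holomorphic and not identically zero. Its value on $T$ is $\pm ih$, where $h=\nabla^2f(T,\nu)$. After multiplication by $i$, it extends by reflection to the double of $\Omega$, a compact Riemann surface of genus $m-1$. A nonzero holomorphic quadratic differential in genus $g$ has $4g-4$ zeros, counted with multiplicity [12]. This is impossible if $m=1$. Otherwise $h$ has at most $4m-8$ zeros.

We now use the classical proof of the four-vertex theorem [3, §1-7]. Along a boundary curve,
$$\partial_y\nabla f=h\nu,\qquad\partial_y(x\cdot\nabla f-f)=h\,x\cdot\nu .$$
So on each curve $h$ is orthogonal to $e\cdot\nu$ and to $(x-x_0)\cdot\nu$, for all $e,x_0\in\mathbb R^2$.

Suppose the curve is convex and $h$ has fewer than four zeros on it. If $h$ has no sign change, take $x_0$ inside the curve. Otherwise it has exactly two, and we consider the tangent lines at those two points.

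- If the lines cross, take $x_0$ at the crossing.
- If they are parallel and distinct, take $e$ along them.
- If they coincide, take $x_0$ to be either point.

In each case convexity shows that the product of $h$ with the chosen function has one sign and is not identically zero. This contradicts orthogonality. Thus $h$ has at least $4(m-1)$ zeros in total, which exceeds $4m-8$. ∎

### 4.2 Extension of the half-plane estimate

**Lemma 4.2 (Local fits).** *Let $f\in L^2(\Omega)$.*

*(a) If $P$ is supported in $B(x,3\varepsilon)\cap\Omega$, $|P|\le C\varepsilon^{-2}$ and $\int|P|\le\theta$, then*
$$\Big|\int P\,(f-\ell_x)\Big|\le C\theta\,Df(x)+C\theta^{1/2}\langle Af\rangle(x).$$

*(b) There is a smooth $\bar f$ with $\|\bar f\|\le C\|f\|$ and $\|f-\bar f\|+\varepsilon^2\|\nabla^2\bar f\|\le C\|Df\|$.*

*(c) For every $c>0$ and all sufficiently small $\varepsilon$,*
$$\|Gf\|_\partial\le c\,\varepsilon^{-2}\|Df\|+C_c\|f\|,\qquad\|Gf\|_\sharp\le CL^{1/2}\big(\varepsilon^{-2}\|Df\|+\|f\|\big).$$

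*Proof.* Since $A\ell_x=0$, we have $|f-\ell_x|\le|Af|+C\,Df(x)$ on $B(x,3\varepsilon)\cap\Omega$. Cauchy–Schwarz gives (a).

Take a partition of unity $\psi_j$ subordinate to discs of radius $\varepsilon$ centered in $\Omega$, with bounded overlap and $|\nabla^l\psi_j|\le C\varepsilon^{-l}$. Let $\bar f=\sum_j\psi_j\ell^{(j)}$, where $\ell^{(j)}$ is the affine fit on the part of the $j$th disc in $\Omega$. Equivalence of norms on affine functions gives
$$|\nabla^l(\bar f-\ell_x)|\le C\varepsilon^{-l}Df(x)\quad\text{on }B(x,\varepsilon)\cap\Omega,\qquad l=0,1,2.$$
This proves (b) and shows that $Gf\le|\bar f|+|\nabla\bar f|+C\varepsilon^{-1}Df$.

The last term has norm at most $C\varepsilon^{-3/2}\|Df\|$ in either weighted norm. To the other two terms, apply the trace inequality $\int_{\{t=s\}}v^2\le C\|v\|\|v\|_{H^1}$, which holds uniformly for small $s$. The two weights have integrals $O(1)$ and $O(L)$ in $t$. Interpolating $H^1$ between $L^2$ and $H^2$ gives (c). ∎

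**Lemma 4.3.** *For all $f\in L^2(\Omega)$,*
$$\|Df\|\le C\big(\|Af\|_\partial+\varepsilon^2\|f\|\big),\qquad\|Df\|_\sharp\le CL\big(\|Af\|_\sharp+\varepsilon^2\|f\|\big).$$

*Proof.* On the whole plane, $D(e^{i\zeta\cdot x})\le C\min(1,\varepsilon^2|\zeta|^2)\le C(1-\widehat K(\varepsilon\zeta))$. Apply Plancherel to $f$ times an interior cutoff, and bound the commutator by writing $f=(f-\ell_x)+\ell_x$. For each fixed $s>0$ this gives
$$\|1_{t>s}Df\|\le C\|1_{t>s/4}Af\|+C_s\big(\varepsilon\|Df\|+\varepsilon^2\|Gf\|\big). \tag{5}$$

Near the boundary, let $\Phi(y,t)$ be the point at depth $t$ along the normal at $y$. Cover the boundary by finitely many open arcs, each with a smooth cutoff $\psi(y)$ that equals one near its closure and is supported in a slightly larger arc. Let $\chi$ be $\psi$ times a cutoff in $t$ that equals one on $[0,s_0]$ and vanishes beyond $2s_0$. Put $F=(\chi f)\circ\Phi$, extended by zero to the half-plane. We identify points through $\Phi$. Constants $C'$ may depend on the small number $s_0$, while constants $C$ do not.

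The difference $A^\flat F-\chi Af$ at $x$ has the form $\int Pf$. On the window at $x$, the derivative of $\Phi$ is within $C(t+\varepsilon)$ of a fixed orthogonal matrix. So the two windows differ by relative area $O(t+\varepsilon)$, and their normalized moment matrices differ by the same order. Hence $\int|P|\le Ct+C'\varepsilon$. Also $A\ell_x=0$, and Taylor's theorem gives $|A^\flat((\chi\ell_x)\circ\Phi)|\le C'\varepsilon^2Gf$ at $x$. Lemma 4.2(a) yields
$$|A^\flat F-\chi Af|\le(Ct+C'\varepsilon)Df+(Ct+C'\varepsilon)^{1/2}\langle Af\rangle+C'\varepsilon^2Gf. \tag{6}$$
The left side vanishes for $t>3s_0$.

Where $\chi=1$ on $B(x,30\varepsilon)\cap\Omega$, we also have
$$Df\le C\,D^\flat F+C\varepsilon^2Gf. \tag{7}$$
Indeed, let $\ell^\flat$ be the fit that defines $D^\flat F$. Then $\ell^\flat\circ\Phi^{-1}$ is locally within $C\varepsilon^2|\nabla\ell^\flat|$ of an affine function, and $|\nabla\ell^\flat|\le C(Gf+\varepsilon^{-1}Df+\varepsilon^{-1}D^\flat F)$. The resulting term $C\varepsilon Df$ is absorbed on the left.

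Combine (5) at $s=s_0/2$ with (7), the first part of (3), and (6). This gives
$$\|Df\|\le C\|Af\|_\partial+(Cs_0+C'\varepsilon^{1/2})\|Df\|+C'\varepsilon^2\|Gf\|_\partial .$$
Fix $s_0$ small and then apply Lemma 4.2(c) with $c$ small. This proves the first claim.

Using the second part of (3) instead, we get
$$\|Df\|_\sharp\le CL^{1/2}\big(\|Af\|_\sharp+\|Df\|+\varepsilon^2\|Gf\|_\sharp\big).$$
The first claim and Lemma 4.2(c) now give the second. ∎

**Theorem 4.4 (Stability).** *For all $f\in L^2(\Omega)$,*
$$\varepsilon^2\min_{\ell\text{ affine}}\|f-\ell\|+\|Df\|\le C\|Af\|_\partial,\qquad\|Df\|_\sharp\le CL\|Af\|_\sharp .$$

*Proof.* Subtracting an affine function changes neither $Af$ nor $Df$. By Lemma 4.3, it suffices to show that $\varepsilon^2\|f\|\le C\|Af\|_\partial$ when $f$ is orthogonal to the affine functions.

If this fails, there are such functions $f_\varepsilon$, along a sequence $\varepsilon\to0$, with $\|f_\varepsilon\|=1$ and $\|Af_\varepsilon\|_\partial=o(\varepsilon^2)$. By Lemmas 4.3 and 4.2(b), a subsequence converges in $L^2$ to some $f\in H^2(\Omega)$. The limit has norm one and is orthogonal to the affine functions. For $\phi\in C_c^\infty(\Omega)$,
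$$\varepsilon^{-2}\int\phi\,Af_\varepsilon=\varepsilon^{-2}\int f_\varepsilon\,A\phi\to-\frac18\int f\Delta\phi ,$$
so $f$ is harmonic. We will show that $\mathcal Bf=0$, contradicting Lemma 4.1.

By smoothing its boundary values, approximate $f$ in $H^2$ by harmonic functions $h\in C^\infty(\overline\Omega)$. Write $o_*(1)$ for a quantity that vanishes when first $\varepsilon\to0$ and then $h\to f$.

The mean value property gives $Ah=0$ for $t\ge\varepsilon$. In the unit half-plane, the kernel has normal second moment $V(t)=\int u^2w_t$, tangential second moment $(1-V)/3$, and zero mixed moment. Since $\Delta h=0$, Taylor expansion gives
$$Ah=-\frac{\varepsilon^2}{6}\big(1-4V(t/\varepsilon)\big)\,\mathcal Bh(y)+O_h(\varepsilon^3)\qquad\text{for }t<\varepsilon. \tag{8}$$
Note that $V=1/4$ on $[1,\infty)$.

Let $v=f_\varepsilon-h$. Then $\|v\|=o_*(1)$. The Poincaré inequality gives $\|Dh\|\le C\varepsilon^2\|h\|_{H^2}$, so $\|Dv\|\le C\varepsilon^2$ uniformly in $h$. Lemma 4.2(c) then gives $\|Gv\|_\partial=o_*(1)$. For each $s>0$,
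$$\|(t+\varepsilon)Dv\|_\partial\le C(s+\varepsilon^{1/2})\|Dv\|+C\|1_{t>s}Dv\| .$$
By (5), and since $s$ is arbitrary, the left side is $\varepsilon^2o_*(1)$. Now (6) and (8), applied with $F=(\chi v)\circ\Phi$, give
$$\Big\|A^\flat F-\frac{\varepsilon^2}{6}\big(1-4V(t/\varepsilon)\big)\,\psi\,\mathcal Bh\Big\|_\partial=\varepsilon^2o_*(1).$$

Fix $\omega\ne0$ and put $c_h=\widehat{\psi\mathcal Bh}(\omega)/\omega^2$. The functions in the last display have bounded support in $y$, so we may evaluate their Fourier transforms at $\omega$. As in (8),
$$A^\flat_\omega e^{-|\omega|t}=\frac{\varepsilon^2\omega^2}{6}\big(1-4V(t/\varepsilon)\big)+O(\varepsilon^3)1_{t<\varepsilon}.$$
Thus $\varphi=\widehat F(\omega,\cdot)-c_he^{-|\omega|t}$ satisfies $\|A^\flat_\omega\varphi\|_\partial=\varepsilon^2o_*(1)$. By (4), $\|\varphi\|_{L^2(0,1)}=o_*(1)$. Since $\|F\|=o_*(1)$, we conclude that $c_h\to0$ as $h\to f$.

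The Fourier transform of the compactly supported distribution $\psi\mathcal Bf$ therefore vanishes at every $\omega\ne0$, and hence everywhere. This holds for each arc, so $\mathcal Bf=0$. ∎

## 5 Coordinate recovery via matching

We use the following case of [5, Theorem 1.1]. Consider a bounded connected Lipschitz domain in the plane and a density bounded above and below. With probability at least $1-Cn^{-2}$, the $\infty$-transportation distance from the density to its empirical measure is at most $C(\log n)^{3/4}n^{-1/2}$.

On this event, $\Omega$ has a partition into cells $U_i\subset B(x_i,C\delta\varepsilon)$ with $\int_{U_i}p=1/n$. The rest of the proof is deterministic. We identify a vector in $\mathbb R^n$ with the function that takes its values on the cells. Its norm $\|\cdot\|$ is then comparable to its root mean square.

Put $\theta=\delta+\varepsilon+\varepsilon^4/\rho$. Condition $(\star)$ implies $\theta L\to0$ and $\rho\le\varepsilon^3$. For $x\in U_i$ and $x'\in U_j$, define
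$$\tilde w(x,x')=np(x')W_{ij},\qquad e_i=\sum_jW_{ij}(x_j-x_i).$$

**Lemma 5.1 (Sample weights).** *For $x\in U_i$,*
$$|\tilde w(x,\cdot)|\le C\varepsilon^{-2},\qquad\int|\tilde w(x,\cdot)-w(x,\cdot)|\le C\theta,\qquad|e_i|\le C\eta\varepsilon^2\big(1_{t(x)\le3\varepsilon}+\varepsilon^{1/2}\big).$$

*Proof.* Split $Z_j=X_j-X_i$ into components tangent and normal to the surface at $X_i$, and identify the tangent plane with $\mathbb R^2$. The map $\iota$ is bi-Lipschitz. Its second derivatives are normal because it is isometric. For $j\in\mathsf{NB}(i)$ we therefore have
$$Z_j^\parallel=x_j-x_i+O(\varepsilon^3),\qquad Z_j^\perp=O(\varepsilon^2).$$

The union of the cells of the neighbors differs from $B(x,\varepsilon)\cap\Omega$ by relative area $O(\delta+\varepsilon)$. Since $p$ is Lipschitz, the normalized moments of degree at most two of the neighbors agree with those of the window up to $O(\delta+\varepsilon)$. Let $W^0_{ij}$ be the weights that evaluate at $x_i$ the least squares affine fit on the latent neighbors. The first two claims follow for $W^0$.

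Let $\bar Z$ and $\Sigma$ be the mean and covariance of the $Z_j$. Solving the ridge problem, as in [14], gives
$$|\mathsf{NB}(i)|\,W_{ij}=1-(Z_j-\bar Z)\cdot v,\qquad(\Sigma+\rho_iI)v=\bar Z,\qquad\sum_jW_{ij}Z_j=\rho_iv .$$
The tangential block of $\Sigma$ is at least $\varepsilon^2I/C$, and the mixed block is $O(\varepsilon^3)$. The normal Schur complement of $\Sigma+\rho_iI$ is at least $\rho_iI$. Hence
$$v^\perp=O(\varepsilon^2/\rho),\qquad v^\parallel=(\Sigma^{\parallel\parallel}+\rho_iI)^{-1}\bar Z^\parallel+O(\varepsilon^3/\rho).$$
It follows that
$$|\mathsf{NB}(i)|\,|W_{ij}-W^0_{ij}|\le C(\varepsilon^4/\rho+\rho/\varepsilon^2+\varepsilon^2)\le C\theta,$$
which proves the first two claims for $W$.

Finally, $e_i=\rho_iv^\parallel+O(\varepsilon^3)$, so $|e_i|\le C\rho\varepsilon^{-2}|\bar Z^\parallel|+C\varepsilon^3$. We always have $|\bar Z^\parallel|\le\varepsilon$. If $t(x)>3\varepsilon$, the window is symmetric and $|\bar Z^\parallel|\le C\varepsilon(\delta+\varepsilon)$. The definition of $\eta$ gives the last claim. ∎

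*Proof of Theorem 2.1.* We first extend vectors to functions in a way that preserves affine functions. Let $s_f(x)$ be the slope of the affine fit to $f$ on $B(x,\varepsilon)\cap\Omega$. Given $u\in\mathbb R^n$, define $f$ by
$$f(x)=u_i+s_f(x)\cdot(x-x_i),\qquad x\in U_i. \tag{9}$$
The last term is a linear operator on $L^2$ of norm at most $C\delta$. So (9) has a unique solution, and $\|f\|$ is comparable to $\|u\|$. If $u_i=\ell(x_i)$ for an affine $\ell$, then $f=\ell$.

Fix $x\in U_i$ and apply (9) to $f-\ell_x$. For $j\in\mathsf{NB}(i)\cup\{i\}$ and $x'\in U_j$,
$$u_j-\ell_x(x_j)=(f-\ell_x)(x')+O(\delta\,Df(x)).$$
For $j=i$ take $x'=x$. For the other $j$, average over $U_j$ with density $np$. This gives
$$((I-W)u)_i=Af(x)+\int(w-\tilde w)(x,\cdot)\,(f-\ell_x)-e_i\cdot\nabla\ell_x+O(\delta\,Df(x)).$$
By Lemmas 4.2(a) and 5.1,
$$\|Af\|_\sharp\le\|(I-W)u\|_\sharp+C\theta\|Df\|_\sharp+C\theta^{1/2}\|Af\|_\sharp+C\eta\varepsilon^2\|Gf\|_\partial .$$
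Theorem 4.4 and Lemma 4.2(c) give
$$\|Df\|_\sharp\le CL\|Af\|_\sharp,\qquad\varepsilon^2\|Gf\|_\partial\le C\|Af\|_\sharp+C\varepsilon^2\|u\| .$$
Since $\theta L$ and $\eta$ tend to zero, the terms in $\|Af\|_\sharp$ can be absorbed on the left. Thus
$$\|Af\|_\sharp\le C\varepsilon^{-1/2}\|(I-W)u\|+C\eta\varepsilon^2\|u\| .$$
Let $\mathcal A$ be the three-dimensional space of vectors $(\ell(x_i))_i$ with $\ell$ affine. Theorem 4.4 now gives
$$\operatorname{dist}(u,\mathcal A)\le C\varepsilon^{-5/2}\|(I-W)u\|+C\eta\|u\|. \tag{10}$$

In the other direction, Lemma 5.1 gives $\|e\|\le C\eta\varepsilon^{5/2}$. Hence
$$\|(I-W)u\|\le C\eta\varepsilon^{5/2}\|u\|\qquad\text{for }u\in\mathcal A. \tag{11}$$
The eigenvalue bounds follow from the min–max principle, using (11) on $\mathcal A$ and (10) on its Euclidean orthogonal complement.

The configuration $\tilde x$ satisfies the constraints of LLE. By minimality and (11), each coordinate $u$ of $Y$ has $\|(I-W)u\|\le C\eta\varepsilon^{5/2}$. By (10), it lies within $C\eta$ of $\mathcal A$. Project the two coordinates orthogonally onto $\mathcal A$. They are centered, so the projection has the form $(B\tilde x_i)_i$ for a $2\times2$ matrix $B$. The covariance constraint gives $BB^T=I+O(\eta^2)$. Replacing $B$ by its orthogonal polar factor completes the proof. ∎

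## 6 Conclusions

We have shown that LLE, with suitable regularization and polylogarithmically many neighbors, recovers the coordinates of an isometrically bent planar domain. The interior weights force the output to be harmonic in the limit, and the signed boundary weights force it to be affine.

The result is for noiseless surfaces with smooth boundary and for $\varepsilon$-ball neighborhoods. It covers the Swiss roll with rounded corners, with or without convex holes. Corners matter to the argument. On a rectangle, the product of the two coordinates is harmonic and is linear along every side, so Lemma 4.1 fails. Ting and Jordan [13] observed this same extra function in experiments with variants of LLE.

Two further extensions remain open. The $k$-nearest-neighbor rule enlarges the windows near the boundary and needs its own version of Lemma 3.1. In higher latent dimension, one also needs a replacement for the counting of zeros in Lemma 4.1.

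# Supplementary proofs

## S1 Full proof of Lemma 3.1

For $t\ge1$ we have $w_t=2k(u)/\pi$, and $r=0$ by the mean value property. Let $t<1$. We write $k$ for $k(t)$ and put $q=w_t(-t)=k(a+bt)$. Except in Section S1.6, we assume $0<\xi\le2$.

### S1.1 Bounds on the coefficients

We have $m_1=k^3/3$ and $\pi/16+kt^3/3\le m_2\le\pi/16+t^3/3$. The ratio $\tau=a/b=3m_2/k^3$ increases with $t$ and satisfies
$$\tau\ge3\pi/16>0.589,\qquad\tau(1/2)>1,\qquad\tau\le0.59+1.1t\ \text{ on }[0,1/2].$$
The last bound follows by checking the convex function $(3\pi/16+t^3)k^{-3}$ at the endpoints. In particular $b\le1.7k^3a\le1.7q$, and $w_t\ge0$ for $t\ge1/2$.

The Gram determinant $m_0m_2-m_1^2$ increases with $t$ while $m_1$ decreases. So $b$ decreases, and $b\le b(0)<7.74$. Also $a\ge1/m_0\ge2/\pi$.

The negative part of $w_t$ is supported on $u\ge\tau_0:=0.589$. Its mass is at most
$$b\int_{\tau_0}^1(u-\tau_0)k(u)\,du=b\Big[\frac{k(\tau_0)^3}3-\frac{\tau_0}2\big(\arccos\tau_0-\tau_0k(\tau_0)\big)\Big]\le0.0391\,b .$$
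Since $0<\sigma_\xi\le1$,
$$N\le0.0391\,b\,e^{-0.589\xi}. \tag{S1}$$

### S1.2 A series for the killing rate

Substitute $u=-\cos\alpha$. Then
$$k(u)\sigma_\xi(u)e^{-\xi u}=\xi^{-1}\operatorname{Im}\exp(\xi e^{i\alpha})=\sum_{j\ge1}\frac{\xi^{j-1}}{j!}\sin j\alpha .$$
In $\int Q$, the terms $j=1$ and $j=2$ contribute $\int w_t=1$ and $-\xi\int uw_t=0$. For $j\ge3$, the function $\sin j\alpha$ is orthogonal to $(a+b\cos\alpha)\sin\alpha$ on $[0,\pi]$. Therefore
$$\hat r:=\frac{6r}{\xi^2}=\sum_{j\ge3}\frac{6\xi^{j-3}}{j!}\,r_j,\qquad r_j=aI_j+bJ_j,$$
where
$$I_j=\int_0^{\arccos t}\sin j\alpha\,\sin\alpha\,d\alpha,\qquad J_j=\int_0^{\arccos t}\sin j\alpha\,\sin\alpha\cos\alpha\,d\alpha .$$
The same computation gives $r_3=1-4V$, with $V=\int u^2w_t$. Direct integration yields
$$I_3=tk^3,\qquad J_3=\frac{k^3(1+4t^2)}5,\qquad I_4=\frac{4k^3(6t^2-1)}{15},\qquad J_4=\frac{4t^3k^3}3 .$$
For $j\ge5$, the product-to-sum formulas give $|I_j|\le5/24$ and $|J_j|\le5/42$. The coefficient of $r_4$ is $\xi/4$. The coefficients with $j\ge5$ sum to at most $\frac3{16}(e^2-7)\xi^2\le0.073\xi^2$.

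### S1.3 Lower bounds on the killing rate

Let $t\le1/2$. Using $k^3\ge1-3t^2/2$ and the bounds on $m_2$ and $\tau$, we find
$$\frac{r_3}b=3m_2t+J_3\ge0.2+0.58t,\qquad\frac{r_4}b\ge-\frac45m_2(1-6t^2)\ge-0.16,$$
and $|r_j|/b\le0.242+0.23t$ for $j\ge5$. Hence
$$\hat r/b\ge0.2-0.04\xi-0.0177\xi^2\ge0.159\,e^{-0.589\xi}.$$
The last inequality compares a concave function with a convex one, and it holds at $\xi=0$ and $\xi=2$. By (S1), $\hat r-4N\ge0.002\,b\,e^{-0.589\xi}$. Since $r-\lambda N=(\xi^2/6)(\hat r-4N)$, this proves (b) on $[0,1/2]$.

Now let $t\ge1/2$, so that $I_4\ge0$. If $j\ge5$, $0\le\alpha\le\pi/2$ and $\sin j\alpha<0$, then $j\sin\alpha\ge j\sin(\pi/j)>2.9$. So $\sin j\alpha\ge-(j/2.9)\sin\alpha$ throughout $[0,\pi/2]$. Also
$$\int_0^{\arccos t}\sin^2\alpha\,d\alpha\le\frac{k^3}{3t}\le\frac43I_3,\qquad\sum_{j\ge5}\frac{6j\,\xi^{j-3}}{j!}\le\frac32\Big(e^2-\frac{19}3\Big)<1.59 .$$
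It follows that $Z(t):=\sum_{j\ge3}6\xi^{j-3}I_j/j!\ge I_3/4$. Integration by parts gives $J_j=tI_j+\int_t^1I_j$. Thus
$$\hat r=(a+bt)Z+b\int_t^1Z\ge atk^3/4 .$$
This completes (a) and (b).

### S1.4 Minorization

For $0\le s\le1/2$ we have $k(s-t)\ge k(t)k(s)$ and $a+bt-bs\ge(a+bt)(1-1.7s)$. Hence
$$w_t(s-t)\ge q(1-s^2)(1-1.7s)\ge q(1-2s).$$
Let $\sigma=(\sin\xi)/\xi$, so that $\sigma_\xi\ge\sigma$. Let $\beta$ be the probability density on $[0,1/2]$ proportional to $(1-2s)e^{-\xi s}$. By Jensen's inequality its normalizing constant is at least $e^{-\xi/6}/4$. Thus $Q^+\ge\mu\beta$ with
$$\mu=\tfrac14\,q\,\sigma e^{-\xi/6}.$$
This function is positive on $[0,1)$ and is bounded above and below on $[0,3/4]$.

Concavity of $\log\sigma$ gives $\sigma\ge e^{-0.42\xi}$ on $[0,2]$. With (S1) and $b\le1.7q$, we obtain
$$N/\mu\le4\cdot1.7\cdot0.0391<0.27 .$$

### S1.5 Upper bound on the killing rate

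The last inequality in (c) is immediate if $\lambda\ge1$, so assume $\lambda<1$. From Section S1.2,
$$r_3=tk^2q+\frac{bk^5}5\le q(1-t^2)(t+0.34)\le0.64q,\qquad r_4\le\frac5{18}ak+\frac13btk\le\frac q3 .$$
For $j\ge5$, bounding $\sin j\alpha$ by one gives $r_j\le a(1-t)+bk^2/2\le1.85q$. Therefore $\hat r\le q(0.64+0.084\xi+0.136\xi^2)$, and
$$(1-\lambda)\hat r\le q(0.64+0.084\xi-0.29\xi^2).$$
On the other hand,
$$4(\mu-N)\ge0.73\,q(1-\xi^2/6)(1-\xi/6)\ge q(0.73-0.122\xi-0.122\xi^2).$$
The difference of the two polynomials is $0.09-0.206\xi+0.168\xi^2$, which is positive because its discriminant is negative. Multiplying by $\xi^2/6$ proves (c).

### S1.6 High frequencies

Let $\xi\ge2$. Then $|\sigma_\xi|\le\sigma_2$, because $(\sin x)/x$ decreases on $[0,\pi]$ and has modulus at most $1/\pi<(\sin2)/2$ beyond $\pi$.

The function $(\sin\sqrt z)/\sqrt z$ is convex on $[0,4]$, as its alternating series shows. With $c_0=(\sin2)/2$, this gives $\sigma_2(u)\le c_0+(1-c_0)u^2\le1$. Hence
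$$\int|w_t\sigma_\xi|\le c_0+(1-c_0)V+2\int w_t^- .$$
For all $t\ge1/2$, the last term vanishes and $V\le1/4$, so the bound is at most $0.591$. For $t\le1/2$, we have $V=(1-r_3)/4\le1/4-b/20$. The bound is then at most $0.591+0.051b$, which is less than $0.99$ because $b<7.74$. ∎
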